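\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Average Age Formula\\ for G/G/1/1 Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bufferless single server system with i.i.d.\ interarrival times of finite positive mean and, independent of them, i.i.d.\ service times. When updates that find the server busy are dropped and the mean service time is finite, we give a short proof of the exact average age formula of Soysal and Ulukus. We show directly that the long-run age is distributed as a sum of three independent random variables, whose means are the three terms of the formula. The proof does not calculate the second moment of the time between accepted updates, and it uses no transforms or renewal equations. The interarrival and service times need not have densities or finite second moments. The same method gives the average age under preemption in service, provided that a service is completed with positive probability. We also show by an example that the M/G/1/1 upper bound stated for DMRL interarrival and NBUE service times does not hold in that generality.
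\end{abstract}

\section{Introduction}
A receiver that follows a remote source always acts on old data. The age of information (AoI) measures how old: it is the time elapsed since the freshest delivered update was generated. In a system without a buffer, the average age splits into three simple terms. In this paper, we look for a proof in which this split is visible from the start.

Reference \cite{KYG} calculates the average age of first come first served queues. For bufferless systems that drop updates while busy, \cite{Costa} treats the M/M/1/1 queue and \cite{Najm} treats the M/G/1/1 queue. Soysal and Ulukus obtain the formula for general distributions in \cite[Theorem~1]{SU18}, and develop it further in \cite{SU19}. They express the age through the first two moments of the time $G$ between accepted updates, which is a sum with a random and dependent number of terms. In \cite{SU18}, the first moment comes from Wald's equation. The second comes from expanding the square of the sum and evaluating the cross terms by conditioning and Bayes' rule.

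Another line of work studies the distribution of the age. Reference \cite[Theorem~10]{Inoue} writes the age density in terms of the delay and the peak age, and \cite{Champati} characterizes violation probabilities. Closest to our approach is \cite[Theorem~6]{KKZ}, which uses Palm calculus to show that the age under dropping is a service time plus an independent equilibrium version of $G$. Explicit formulas are then obtained there through Laplace transforms and renewal equations. More recently, \cite{Cao} gives transform recursions for slotted G/G/1/C queues.

Our goal is to prove the formula of \cite{SU18} without the second moment or the transform of $G$. We calculate the probability that the age passes through a level $x$ between two consecutive deliveries. After one service time is exchanged for another, this probability is a convolution of three factors, and the formula follows because means add.

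The ingredients have precedents. Lemma~\ref{lem} is a special case of the density formula of \cite{Inoue}, and the exchange of service times amounts to the two-term decomposition of \cite{KKZ}. Convolution forms for the equilibrium distribution of a random sum with an independent number of terms appear in \cite{Willmot} and \cite{Pekoz}. The independence that lets us handle a dependent number of terms is the one behind Wald's equation, and \cite{SU18} also uses it. Our contribution is to combine these into one short identity. We are not aware of an earlier statement of the resulting three-term decomposition for dropping. We prove every step, and rely on none of these papers.

We treat {\em dropping} in Section~\ref{sec:drop}, which contains the main proof, and {\em preemption in service} in Section~\ref{sec:pre}. The result for preemption is known, also in distributional form \cite[Corollary~27]{Inoue}, \cite[Theorem~2]{KKZ}. We include it because it takes only a few more lines.

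\section{System Model}
\label{sec:model}
The interarrival times $Y_1,Y_2,\dots$ are i.i.d.\ copies of $Y\geq0$, with $0<E[Y]<\infty$. The $k$th update arrives at time $A_k=\sum_{l=1}^{k-1}Y_l$, and the first one finds the server idle at $A_1=0$. The service times $S_1,S_2,\dots$, numbered in the order in which services start, are i.i.d.\ copies of a finite $S\geq0$ and are independent of the arrivals. We write $\bar F_S(a)=\Pr(S>a)$. An arrival that coincides with the end of a service finds the server idle.\footnote{This is the convention that matches $\bar F_S$ in the formulas of \cite{SU18}. For the opposite convention, which appears in \cite[eqn.~(1)]{SU18}, the same proofs apply. Read $\bar F_S(a)$ as $\Pr(S\geq a)$, and interchange strict and weak inequalities wherever a service time is compared with an arrival or interarrival time.}

Let $\Delta(t)$ be the age at time $t$, and let $d_1$ be the time of the first delivery. We say that the age has the {\em long-run distribution} of a random variable $X$ if, for every measurable $f\geq0$,
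\begin{align}
\lim_{T\to\infty}\frac1T\int_{d_1}^Tf(\Delta(t))\,dt=E[f(X)]\quad\text{a.s.}
\label{eq:longrun}
\end{align}
The average age $\Delta_\text{GG}$ is this limit for $f(x)=x$. It may be infinite.

We denote by $\hat Y$ a random variable with the equilibrium density of $Y$, namely $g(u)=\Pr(Y>u)/E[Y]$ for $u\geq0$ and $g(u)=0$ for $u<0$. Its mean is $E[Y^2]/(2E[Y])$.

\subsection{Dropping}
Here the server accepts an update only when it is idle, and we assume $E[S]<\infty$. Let $t_n$ be the arrival time of the $n$th accepted update, and let $G_n=t_{n+1}-t_n\geq S_n$. Both the arrivals and the service start afresh at each $t_n$, so the pairs $(G_n,S_n)$ are i.i.d.

The number of updates that arrive before the second accepted one is $K=\min\{k\geq1:A_{k+1}\geq S_1\}$. Thus, $G_1=A_{K+1}$, and for $k\geq2$,
\begin{align}
k\leq K\quad\Longleftrightarrow\quad A_k<S_1.
\label{eq:K}
\end{align}
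The mean of $K$ is finite. Indeed, choose $\epsilon>0$ with $q=\Pr(Y\geq\epsilon)>0$. The service is over after $\lfloor S_1/\epsilon\rfloor+1$ interarrival times of length at least $\epsilon$, so $E[K]\leq(E[S]/\epsilon+1)/q$.

\subsection{Preemption in service}
Here every update enters service on arrival, and any update still in service is discarded. Update $n$ is therefore delivered if and only if $S_n\leq Y_n$. We assume that
\begin{align}
p=\Pr(S\leq Y)=1-E[\bar F_S(Y)]>0,
\end{align}
and we let $\tilde S$ have the distribution of $S$ given $S\leq Y$.

\section{G/G/1/1 with dropping}
\label{sec:drop}
The $n$th accepted update is delivered at $d_n=t_n+S_n$. Between $d_n$ and $d_{n+1}$, the age runs at unit speed through the interval $[S_n,G_n+S_{n+1})$. The probability that it passes through the level $x$ is
\begin{align}
h(x)=\Pr(S_1\leq x<G_1+S_2).
\label{eq:h}
\end{align}
The following lemma is the usual ratio of mean area to mean duration, which is the starting point of \cite{SU18}, written in terms of $h$.

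\begin{lemma}
\label{lem}
If $h$ is a positive constant times the density of a random variable $X$, then the age has the long-run distribution of $X$.
\end{lemma}
\begin{IEEEproof}
Let $c=\int h$, fix $f\geq0$, and set
\begin{align}
Q_n=\int_{d_n}^{d_{n+1}}f(\Delta(t))\,dt=\int_{S_n}^{G_n+S_{n+1}}f(x)\,dx.
\end{align}
Then $E[Q_n]=\int fh=cE[f(X)]$. The $Q_n$ with odd $n$ are i.i.d.\ and nonnegative, and so are those with even $n$. The strong law of large numbers gives $(Q_1+\dots+Q_n)/n\to cE[f(X)]$ almost surely, even if this limit is infinite. The case $f=1$ gives $d_n/n\to c$. For $d_n\leq T<d_{n+1}$, the integral in (\ref{eq:longrun}) lies between $Q_1+\dots+Q_{n-1}$ and $Q_1+\dots+Q_n$, while $T/n\to c$. This proves (\ref{eq:longrun}).
\end{IEEEproof}

\subsection{Arbitrary interarrival and service times}
We need one more random variable. Let $A$ have the distribution of the lag of a typical arrival behind the most recent accepted one, that is,
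\begin{align}
\Pr(A\in B)=\frac{1}{E[K]}\sum_{k=1}^\infty\Pr(k\leq K,\,A_k\in B).
\label{eq:A}
\end{align}
This is a probability distribution, as $\sum_k\Pr(k\leq K)=E[K]$.

\begin{theorem}
\label{th:drop}
In the dropping model, with $0<E[Y]<\infty$ and $E[S]<\infty$, the age has the long-run distribution of $\hat Y+A+S$, where the three terms are independent. In particular,
\begin{align}
\Delta_\text{GG}=\frac{E[Y^2]}{2E[Y]}+\frac{\sum_{k=1}^\infty E[A_k\bar F_S(A_k)]}{E[K]}+E[S].
\label{eq:main}
\end{align}
\end{theorem}
\begin{IEEEproof}
Both $S_1$ and $S_2$ are at most $G_1+S_2$, and they have the same distribution. Therefore,
\begin{align}
h(x)&=\Pr(S_1\leq x)-\Pr(G_1+S_2\leq x)\nonumber\\
&=\Pr(0\leq x-S_2<G_1).
\label{eq:swap}
\end{align}
The arrivals cut $[0,G_1)$ into the intervals $[A_k,A_k+Y_k)$ with $k\leq K$. By (\ref{eq:K}), the variables $Y_k$, $S_2$ and the pair $(A_k,\mathbf 1_{\{k\leq K\}})$ are mutually independent. Averaging over $Y_k$ and then using (\ref{eq:A}), we get
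\begin{align}
h(x)&=\sum_{k=1}^\infty\Pr(k\leq K,\ 0\leq x-S_2-A_k<Y_k)\nonumber\\
&=E[Y]\sum_{k=1}^\infty E\big[\mathbf 1_{\{k\leq K\}}\,g(x-S_2-A_k)\big]\label{eq:mid}\\
&=E[Y]\,E[K]\,E[g(x-S-A)].\nonumber
\end{align}
The last expectation is the density of $\hat Y+A+S$ at $x$, so Lemma~\ref{lem} gives the first claim. The three terms of (\ref{eq:main}) are the means of $\hat Y$, $A$ and $S$. For $A$, this holds because $E[A_k\mathbf 1_{\{k\leq K\}}]=E[A_k\bar F_S(A_k)]$, by (\ref{eq:K}) and $A_1=0$.
\end{IEEEproof}

Equation (\ref{eq:main}) is \cite[Theorem~1]{SU18}, and our assumptions cover every case in which its right hand side is defined. To see this, integrate (\ref{eq:swap}) and (\ref{eq:mid}) over $x$, which gives $E[K]E[Y]=E[G_1]\geq E[S]$. Hence, the two denominators in (\ref{eq:main}) can both be finite only if $E[S]<\infty$. Note that Wald's equation appears here as a by-product.

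The saving comes from the choice of the quantity that we calculate. The area under the age curve is quadratic in the random sum $G_1$, and this creates cross terms. The indicator of $[0,G_1)$ is simply a sum of indicators, one for each arrival. Moreover, we subtract only probabilities, so second moments need not be finite. We condition on no event, so $Y$ and $S$ need not have densities.

\subsection{DMRL interarrival and NBUE service times}
For Poisson arrivals of rate $\lambda$, we have $E[K]=1+\lambda E[S]$, and the sum in (\ref{eq:main}) equals $\lambda\int_0^\infty a\bar F_S(a)\,da$. We recover the result of \cite{Najm},
\begin{align}
\Delta_\text{MG}=\frac1\lambda+\frac{\lambda E[S^2]}{2(1+\lambda E[S])}+E[S].
\label{eq:MG}
\end{align}
Recall that $Y$ has decreasing mean residual life (DMRL) if $E[Y-t\mid Y>t]$ is nonincreasing in $t$. Also, $S$ is new better than used in expectation (NBUE) if $E[S-t\mid S>t]\leq E[S]$ for all $t\geq0$ with $\bar F_S(t)>0$. Under these two conditions, \cite[Theorem~2]{SU18} states that $\Delta_\text{GG}\leq\Delta_\text{MG}$ for $\lambda=1/E[Y]$. We do not reprove this bound, because it fails in the following example.

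Let $Y=10$, which is DMRL. Let $S=99$ with probability $1/4$ and $S=491$ with probability $3/4$. Then $E[S]=393$ and $E[S^2]=183261$. The mean residual life of $S$ is $393-t$ for $t<99$, and $491-t\leq392$ for $99\leq t<491$, so $S$ is NBUE. Since $K$ is $10$ or $50$, we have $E[K]=40$, and the sum in (\ref{eq:main}) is $E[5K(K-1)]=9300$. Thus,
\begin{align}
\Delta_\text{GG}&=5+\frac{9300}{40}+393=630.5,\\
\Delta_\text{MG}&=10+\frac{183261}{806}+393<630.4.
\end{align}
The argument in \cite{SU18} replaces $G_n=W_n+S_n$ by $W_n+S_{n+1}$, where $W_n$ is the idle time. These can have different distributions, because $W_n$ depends on $S_n$. The later version \cite[Theorem~5]{SU19} assumes log-concave distributions, and our example does not address that case.

\section{G/G/1/1 with preemption in service}
\label{sec:pre}
In this model, let $d_n$ be the time of the first delivery among the updates $n,n+1,\dots$, and let $R_n=d_n-A_n$. Since $p>0$, each $R_n$ is finite almost surely. We write $R$ for a copy of $R_1$.

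\begin{theorem}
\label{th:pre}
In the preemption model, with $0<E[Y]<\infty$ and $p>0$, the age has the long-run distribution of $\hat Y+R$, where the two terms are independent. In particular,
\begin{align}
\Delta_\text{GG}=\frac{E[Y^2]}{2E[Y]}+\frac{E[Y\bar F_S(Y)]}{1-E[\bar F_S(Y)]}+E[\tilde S].
\label{eq:pre}
\end{align}
\end{theorem}
\begin{IEEEproof}
Between $d_n$ and $d_{n+1}$, the age runs through the interval $[R_n,Y_n+R_{n+1})$, which is empty if update $n$ is preempted. Lemma~\ref{lem} remains valid with $(Y_n,R_n)$ in place of $(G_n,S_n)$. The only change in its proof is that $Q_n$ is now a fixed nonnegative function of the i.i.d.\ pairs $(Y_m,S_m)$, $m\geq n$. The averages of such a sequence converge almost surely to its mean, by the ergodic theorem \cite[Chapter~6]{Durrett} and, if the mean is infinite, by truncation.

Both $R_1$ and $R_2$ are at most $Y_1+R_2$, and they have the same distribution. In addition, $R_2$ is independent of $Y_1$. As in (\ref{eq:swap}),
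\begin{align}
h(x)=\Pr(0\leq x-R_2<Y_1)=E[Y]\,E[g(x-R)],
\end{align}
which proves the first claim. Next, update $k$ contributes $\min(Y_k,S_k)$ to $R_1$ if the first $k-1$ updates are all preempted, and nothing otherwise. This event has probability $(1-p)^{k-1}$ and is independent of $(Y_k,S_k)$. Summing over $k$,
\begin{align}
E[R]=\frac{E[\min(Y,S)]}{p}=\frac{E[Y\bar F_S(Y)]}{p}+E[\tilde S].
\end{align}
Adding $E[\hat Y]$ gives (\ref{eq:pre}).
\end{IEEEproof}

Equation (\ref{eq:pre}) agrees with \cite[Theorem~6]{SU19}. In \cite[Theorem~3]{SU18}, the middle denominator is printed as $E[\bar F_S(Y)]$, which is the probability of preemption. It should be the probability of delivery, as above.

\section{Conclusions}
For independent i.i.d.\ interarrival and service times with finite means and $E[Y]>0$, the long-run age of a G/G/1/1 system with dropping is distributed as a sum of three independent random variables. We proved this by exchanging two service times and cutting one cycle at its arrivals. The average age formula of \cite{SU18} is the sum of the three means. The exchange step alone gives the decomposition for preemption in service, whenever deliveries have positive probability.

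\end{document}
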